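# The Exact Local Minimax Variance of Off-Policy Evaluation with Many States and Diffuse Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system may log about as many distinct states as trajectories. Two efficiency bounds are known for predicting the value of a counterfactual policy from such a log. The non-Markov bound is attained by the debiased estimator of Narita, Yasui and Yata, and can be exponential in the horizon. The Markov bound can be far smaller, but existing estimators need many visits per state or fast nuisance rates to attain it. This paper determines the best attainable variance at every ratio of states to trajectories. We assume a fixed horizon, step-dependent dynamics, bounded rewards and importance ratios, a known behavior policy, and diffuse transitions into rarely visited states. The local minimax variance is then given by an explicit recursion. At a state with $\lambda$ expected visits, it puts weight $(1-e^{-\lambda})/\lambda$ on the non-Markov update and the rest on the Markov one. The lower bound applies to all estimators, even those given the model up to a factor arbitrarily close to one. It is attained by a doubly robust estimator that averages importance weights within states and uses a consistent estimate of the value function.

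## 1 Introduction

Logs of interactive systems allow a designer to assess a new policy without deploying it. In recommendation and advertising, the state in such a log combines many user and item characteristics. Some states occur often, while many occur only a few times.

Narita, Yasui and Yata [10] model this situation by letting the state space grow with the number $N$ of trajectories. They show that a debiased machine learning (DML) estimator, built on cumulative importance weights, is $\sqrt N$-consistent and asymptotically normal. For contextual bandits, they also show that its variance is the efficiency bound.

For longer horizons they describe a tradeoff. The estimator of Kallus and Uehara [6] uses the Markov property and has a smaller variance, but it needs a good estimate of the ratio of state distributions. The DML estimator needs no such estimate. This leaves open how small the variance can be when states are many and no nuisance rate is assumed.

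**Result.** We answer this question for a known behavior policy, a fixed horizon, step-dependent dynamics, and bounded rewards and ratios. We also assume that transitions into rare states are diffuse.

Each of the two known bounds weights the noise at step $t$ by a second moment of importance weights. Let $\rho_t$ be the one-step importance ratio, $w_t$ the ratio of state distributions, and $\lambda(s)$ the expected number of visits to state $s$. We show that the correct second moment is given by $m_0=1$ and

$$
m_t(s)=\kappa(\lambda(s))\,\mathbb E\big[m_{t-1}(S_{t-1})\rho_{t-1}^2\mid S_t=s\big]+\{1-\kappa(\lambda(s))\}\,w_t(s)^2,\qquad \kappa(\lambda)=\frac{1-e^{-\lambda}}{\lambda}.\tag{1}
$$

Setting $\kappa=0$ gives the Markov bound, and setting $\kappa=1$ gives the variance of DML. Under a nondegeneracy condition, the Markov bound is attainable if and only if the log is expected to contain $o(N)$ distinct states at each step after the first. DML is optimal if and only if this number is $N-o(N)$. In between, neither known bound is the right benchmark.

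**Method.** The estimator averages the importance weights of trajectories whenever they meet in a state. These weights are due to Xie, Ma and Wang [18]. With a known behavior policy, the estimator keeps the advantages of DML. It is unbiased for any bounded value model trained on separate data, and it has an unbiased and consistent variance estimator. These properties do not need diffuse transitions.

**Lower Bound.** The main difficulty is that the optimal weight of a state depends on the sample, through the trajectories that happened to reach it. A least favorable model cannot depend on the sample. We therefore attach a hidden variable to each rare state and let it perturb the incoming transitions slightly. A suitable function of this variable has a posterior mean close to the sample-dependent weight. Perturbing the outcomes in proportion to that function yields the exact constant.

## 2 Setup

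### 2.1 Data Generating Process

A Markov decision process (MDP) $\mathcal M$ has steps $t=0,\dots,T$, finite state spaces $\mathcal S_t$, and a finite action space $\mathcal A$. The state records the step, so the $\mathcal S_t$ are disjoint and no restriction links the dynamics of different steps.

The initial state has law $d_0$. Given $(S_t,A_t)=(s,a)$, the pair $(R_t,S_{t+1})$ has law $P_t(\cdot\mid s,a)$, where $S_{T+1}$ is a fixed terminal state. We write $P_t(s'\mid s,a)$ for the probability of the next state $s'$.

We observe independent trajectories $H_1,\dots,H_N$ generated by a behavior policy $\pi_b(a\mid s)$. The horizon $T$ is fixed. The spaces, the MDP and the policies may all vary with $N$.

Let $d_t$ be the law of $S_t$ under $\pi_b$, and put $\lambda(s)=Nd_t(s)$ for $s\in\mathcal S_t$. We discard states with $d_t(s)=0$. Expectations are under $\pi_b$ unless indicated.

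### 2.2 Prediction Target

For a known evaluation policy $\pi_e(a\mid s)$, the target is

$$
V=V(\mathcal M)=\mathbb E_{\pi_e}\Big[\sum_{t=0}^TR_t\Big].
$$

Any discount factor is absorbed into the rewards. Let $q_t$ and $v_t$ be the state-action and state value functions of $\pi_e$, with $v_{T+1}=0$. Define

$$
\rho(s,a)=\frac{\pi_e(a\mid s)}{\pi_b(a\mid s)},\qquad \rho_t=\rho(S_t,A_t),\qquad \rho_{0:t}=\prod_{j=0}^t\rho_j,\qquad w_t(s)=\mathbb E[\rho_{0:t-1}\mid S_t=s],
$$

with $\rho_{0:-1}=1$. The noise at step $t$ is described by

$$
\varepsilon_t=R_t+v_{t+1}(S_{t+1})-q_t(S_t,A_t),\qquad f_t(s)=\mathbb E[\rho_t^2\varepsilon_t^2\mid S_t=s].
$$

The Markov and non-Markov bounds [5, 6] are

$$
\sigma_{\rm M}^2=\operatorname{Var}v_0(S_0)+\sum_{t=0}^T\mathbb E[w_t(S_t)^2f_t(S_t)],\qquad
\sigma_{\rm NM}^2=\operatorname{Var}v_0(S_0)+\sum_{t=0}^T\mathbb E[\rho_{0:t-1}^2f_t(S_t)].
$$

We measure difficulty locally. Let $\mathcal B_\delta$ be the set of MDPs whose initial law and kernels have densities in $[e^{-\delta},e^\delta]$ with respect to those of $\mathcal M$. The local minimax risk is

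$$
\mathcal R_N(\delta)=\inf_{\tilde V}\ \sup_{\mathcal M'\in\mathcal B_\delta}\mathbb E_{\mathcal M'}\big[(\tilde V-V(\mathcal M'))^2\big].
$$

The infimum is over all estimators. They may use $\pi_b$, $\pi_e$, $\delta$ and the center $\mathcal M$.

## 3 Estimator and Its Properties

We construct the estimator in three steps.

1. Using data independent of $H_1,\dots,H_N$, obtain $\hat\eta=(\hat\pi_b,\{\hat q_t\})$ with $|\hat q_t|\le T+1$. Take $\hat\pi_b=\pi_b$ if it is known. Put $\hat\rho=\pi_e/\hat\pi_b$ and $\hat v_t(s)=\sum_a\pi_e(a\mid s)\hat q_t(s,a)$.

2. Let $n_t(s)$ be the number of trajectories with $S_{it}=s$. Set $W_{i0}=1$. For $t\ge1$ and visited $s$, set
$$
\hat w_t(s)=\frac1{n_t(s)}\sum_{i:S_{it}=s}W_{i,t-1}\hat\rho_{i,t-1},\qquad W_{it}=\hat w_t(S_{it}).\tag{2}
$$

3. With $g_{it}=\hat v_t(S_{it})+\hat\rho_{it}\{R_{it}-\hat q_t(S_{it},A_{it})\}$, the *pooled estimator* is
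$$
\hat V=\frac1N\sum_{i=1}^N\sum_{t=0}^TW_{it}\,g_{it}.
$$

The DML score of [10] is $\psi(H_i;\hat\eta)=\sum_t\hat\rho_{i,0:t-1}g_{it}$. The only change is therefore the averaging in (2). We write $\hat V^*$ for the pooled estimator computed with the true nuisances $\eta=(\pi_b,\{q_t\})$.

**Splicing.** For $t=1,\dots,T$ in turn, and for each $s\in\mathcal S_t$, permute uniformly at random the continuations of the trajectories that visit $s$. By the Markov property, the spliced log has the same law as the original one. The pooled estimator is the average DML score of the spliced log, averaged over all splicings (Lemma 1).

### 3.1 $\sqrt N$-consistency and Asymptotic Normality

**Assumption 1.** The rewards satisfy $|R_t|\le1$. There is a constant $\bar\rho\geq1$, independent of $N$, such that $\pi_e\le\bar\rho\,\pi_b$.

Below, $C$ denotes a constant that depends only on $T$ and $\bar\rho$.

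For the variance estimator, define $G_{i,T+1}=0$ and

$$
G_{it}=g_{it}+\hat\rho_{it}G_{i,t+1},\qquad \Delta_{it}=W_{i,t-1}\hat\rho_{i,t-1}-W_{it}.
$$

Let $\hat s^2$ be the unbiased sample variance of the DML scores $G_{i0}$. Let $\hat s_t^2(s)$ be that of $\{G_{it}:S_{it}=s\}$, taken as zero when $n_t(s)=1$. Put

$$
\hat\sigma^2=\hat s^2-\frac1N\sum_{t=1}^T\sum_{i=1}^N\Delta_{it}^2\,\hat s_t^2(S_{it}).
$$

**Proposition 1.** *Suppose that Assumption 1 holds, $\hat\pi_b=\pi_b$ and $N\ge2$. Conditionally on the training data, the following hold for every MDP.*

*(a) $\mathbb E\hat V=V$, and*
$$
N\operatorname{Var}\hat V=\operatorname{Var}\psi(H;\hat\eta)-\frac1N\sum_{t=1}^T\sum_{i=1}^N\mathbb E\big[\Delta_{it}^2\operatorname{Var}(G_{it}\mid S_{it})\big].
$$

*(b) $\mathbb E\hat\sigma^2=N\operatorname{Var}\hat V$ and $\operatorname{Var}\hat\sigma^2\le C/N$.*

*(c) If $\liminf N\operatorname{Var}\hat V>0$, then $\sqrt N(\hat V-V)/\hat\sigma\rightsquigarrow N(0,1)$.*

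The proof is in Appendix C. The estimates $\hat q_t$ need not converge.

### 3.2 The Efficiency Bound

**Assumption 2 (diffuse transitions).** For every fixed $\Lambda<\infty$,
$$
\omega_N(\Lambda):=\sum_{t=1}^T\mathbb E\big[P_{t-1}(S_t\mid S_{t-1},A_{t-1})\,\mathbf 1\{\lambda(S_t)\le\Lambda\}\big]\to0 .
$$

In words, two draws from the same state and action are unlikely to reach the same rare state. The assumption places no upper limit on the number of states, and it allows frequent and rare states to coexist. Appendix A gives sufficient conditions and shows that it cannot simply be dropped.

With $m_t$ from (1), define

$$
\sigma_N^2=\operatorname{Var}v_0(S_0)+\sum_{t=0}^T\mathbb E[m_t(S_t)f_t(S_t)].
$$

**Proposition 2.** *Under Assumptions 1 and 2, $N\operatorname{Var}\hat V^*-\sigma_N^2\to0$. Suppose also that $\liminf\sigma_N>0$ and that, with expectations over a new trajectory,*
$$
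\mathbb E\big[(\psi(H;\hat\eta)-\psi(H;\eta))^2\big]=o_p(1),\qquad \sqrt N\,\big(\mathbb E\psi(H;\hat\eta)-V\big)=o_p(1).\tag{3}
$$
*Then $\sqrt N(\hat V-V)/\sigma_N\rightsquigarrow N(0,1)$.*

Condition (3) holds when $\hat\eta$ satisfies the nuisance conditions in Assumption 1 of [10], so $\pi_b$ may be unknown here. If $\pi_b$ is known, $L^2$ consistency of $\hat q_t$ at any rate suffices.

The main result is that no estimator does better.

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold, and fix $\delta\in(0,1]$.*

*(a) The local minimax risk satisfies*
$$
0\le\liminf_{N\to\infty}\{N\mathcal R_N(\delta)-\sigma_N^2\}\le\limsup_{N\to\infty}\{N\mathcal R_N(\delta)-\sigma_N^2\}\le C\delta .
$$

*(b) Let $\liminf\sigma_N>0$, $\nu\in(0,1/2)$ and $z\ge0$. Suppose that an estimator $\tilde V$ satisfies, for each sign,*
$$
\limsup_{N\to\infty}\ \sup_{\mathcal M'\in\mathcal B_\delta}\mathbb P_{\mathcal M'}\big(\pm\sqrt N(\tilde V-V(\mathcal M'))>z\sigma_N\big)\le\nu .
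$$
*Then $z\ge\Phi^{-1}(1-\nu)$, where $\Phi$ is the standard normal distribution function.*

Propositions 2 and 3 are proved in Appendices D and E. Part (b) says that the normal interval based on $\sigma_N$ is asymptotically shortest among uniformly valid equal-tailed intervals of nonrandom length.

*Remark 1.* By a diagonal argument, $N\mathcal R_N(\delta_N)-\sigma_N^2\to0$ when $\delta_N\to0$ slowly enough. On such neighborhoods, the center supplies uniformly consistent estimates of every $q_t$ and $w_t$. Consistency of the nuisances is therefore not enough to attain the Markov bound. This does not conflict with [6], where rates are assumed.

*Remark 2.* Holding out $o(N)$ trajectories for training changes $\sigma_N^2$ by $o(1)$. Alternatively, run the cross-fitted estimator of [10] on $B_N$ independent splicings and average the results. Under their assumptions, each run differs from its oracle version by $o_p(N^{-1/2})$. The average of the oracle versions differs from $\hat V^*$ by at most $C/(NB_N)$ in mean square. Hence this average is asymptotically equivalent to $\hat V^*$ if $B_N\to\infty$ slowly enough.

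### 3.3 The Markov and Non-Markov Bounds as Special Cases

Let
$$
\bar\kappa_t=\mathbb E\,\kappa(\lambda(S_t))=\frac1N\sum_{s\in\mathcal S_t}\big(1-e^{-\lambda(s)}\big).
$$
Up to an error of at most one, $N\bar\kappa_t$ is the expected number of distinct states logged at step $t$.

**Corollary 1.** *Under Assumption 1,*
$$
0\le\sigma_N^2-\sigma_{\rm M}^2\le C\sum_{t=1}^T\bar\kappa_t,\qquad 0\le\sigma_{\rm NM}^2-\sigma_N^2\le C\sum_{t=1}^T(1-\bar\kappa_t).
$$
*Suppose also that $f_t(s)\ge c$ and $\operatorname{Var}(w_{t-1}(S_{t-1})\rho_{t-1}\mid S_t=s)\ge c$ for a constant $c>0$, all $t\ge1$ and all $s$. Then the two differences are at least $c^2\sum_{t\ge1}\bar\kappa_t$ and $c^2\sum_{t\ge1}(1-\bar\kappa_t)$, respectively.*

Under these conditions and Assumption 2, the Markov bound is thus the local minimax variance if and only if $\bar\kappa_t\to0$ for every $t\ge1$. The DML variance is the local minimax variance if and only if $\bar\kappa_t\to1$ for every $t\ge1$.

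## 4 Numerical Illustration

Let each step have $N/\lambda$ states, with the initial and next states uniform. Let the rewards be fair random signs, the behavior policy uniform, and the evaluation policy deterministic. Then $w_t=1$, $f_t=|\mathcal A|$, and
$$
m_t=1-\kappa(\lambda)+\kappa(\lambda)|\mathcal A|\,m_{t-1}.
$$

**Table 1. The bound for two actions and $T=10$**

| Visits per state $\lambda$ | $\to0$ (DML) | 0.1 | 1 | 4 | 10 | $\to\infty$ (Markov) |
|---|---|---|---|---|---|---|
| $\sigma_N^2$ | 4094 | 2766 | 190 | 30.7 | 24.4 | 22 |

*Notes:* The entries are computed from the recursion. They are not simulation results.

With one expected visit per state, the DML variance is more than 20 times the optimum. The Markov bound understates the optimum by a factor of more than 8.

As a function of $T$, the bound is linear in order when $\kappa(\lambda)|\mathcal A|<1$ and exponential when $\kappa(\lambda)|\mathcal A|>1$. For two actions the change occurs at $\lambda\approx1.59$. Here the limit in $N$ is taken first, for each $T$.

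## 5 Related Work

Jiang and Li [5] introduce the doubly robust score for reinforcement learning and give Cramér–Rao bounds for finite models. Kallus and Uehara [6] derive the semiparametric Markov and non-Markov bounds, and attain the former under nuisance rates. Narita, Yasui and Yata [10] apply DML [1] with a growing state space. The tradeoff they describe is our starting point.

The weights (2) are the marginalized importance weights of Xie, Ma and Wang [18], who also discuss doubly robust versions. Their error bound requires every state to have more than $16\log N$ expected visits. Yin and Wang [19] attain the Markov bound under the same requirement for state-action pairs. Both results concern the end $\kappa=0$ of (1). To our knowledge, recursion (1) and its matching lower bound are new.

Conditioning on transition counts is classical [17]. Grünewälder and Obermayer [3] use Rao–Blackwellization for on-policy value estimation. Rowland et al. [14] and Liu, Bacon and Brunskill [9] study marginalized importance sampling as a conditional expectation.

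Ritov and Bickel [11] and Robins and Ritov [12] show that semiparametric bounds may be unattainable in large models. For large contextual problems, [8, 16, 20] give minimax bounds up to constant or logarithmic factors.

Our lower bound borrows two ideas. One is to perturb two parts of a model in a correlated way, as in Robins et al. [13]. The other is that scores of a mixture model are posterior means and can span a very large space [15, Chapter 25]. The additional step here is to pass such posterior means from one step to the next along the observed transitions.

## 6 Conclusion

Under Assumptions 1 and 2, with a known behavior policy, recursion (1) gives the best attainable variance for any number of states. Averaging importance weights within states attains it with a consistent value model, and keeps the robustness of DML. In this setting, any further reduction in variance requires more knowledge than consistency of the nuisances.

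We do not determine the bound for nearly deterministic transitions into rare states, for dynamics shared across steps, or for a horizon that grows with $N$.

# Appendices

## A Examples

**Example 1 (frequent states).** If $\min_s\lambda(s)\to\infty$, then $\omega_N(\Lambda)=0$ for large $N$. This covers every fixed MDP with fixed policies.

**Example 2 (dominated transitions).** Suppose that $P_{t-1}(s'\mid s,a)\le c_Nd_t(s')$ with $c_N=o(N)$. Then $\omega_N(\Lambda)\le Tc_N\Lambda/N\to0$, whatever the state frequencies are.

**Example 3 (noisy state variables).** Suppose that one component of the state is redrawn independently at each step, from a law whose largest atom tends to zero. Then all transition probabilities tend to zero uniformly. The other components may follow arbitrary dynamics.

**Example 4 (deterministic transitions).** Modify Section 4 so that each step has $N^2$ states and $S_{t+1}$ is a copy of $S_t$, whatever the action. Take two actions and $T\ge1$. Every MDP in $\mathcal B_\delta$ has these same transitions. Hence $N^{-1}\sum_{i,t}\rho_{it}R_{it}$ is unbiased on $\mathcal B_\delta$, and $N$ times its variance is $2(T+1)+O(\delta)$. However, $\sigma_N^2\to2(2^{T+1}-1)$. Thus Proposition 3 can fail without Assumption 2.

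## B Lemmas

Let $\mathcal F_t$ be generated by all $N$ trajectories up to and including their states at step $t$. We use three standard facts.

- *Efron–Stein.* If changing the $i$th of several independent inputs changes a function by at most $c_i$, its variance is at most $\sum_ic_i^2$.
- *Poisson approximation* [7]. A sum of independent Bernoulli$(p_i)$ variables is within total variation distance $\sum p_i^2+|\sum p_i-\lambda|$ of Poisson$(\lambda)$.
- *Martingale central limit theorem* [4]. The sum of a martingale difference array converges to $N(0,1)$ if the increments are uniformly $o(1)$ and the sum of conditional variances tends to one in probability.

**Lemma 1.** *The spliced log has the same law as the log. For any functions $F_t$, the sum $\sum_{i,t}W_{it}F_t(S_{it},A_{it},R_{it})$ is the conditional expectation, given the log, of*
$$
\sum_{i,t}\hat\rho_{i,0:t-1}F_t(S_{it},A_{it},R_{it})
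$$
*computed on the spliced log. In particular, it has the same mean and no larger variance. Under Assumption 1 with $\hat\pi_b=\pi_b$,*
$$
\mathbb E[n_t(s)\hat w_t(s)]=\lambda(s)w_t(s),\qquad \mathbb E\big[n_t(s)(\hat w_t(s)-w_t(s))^2\big]\le\bar\rho^{2t}.\tag{4}
$$

*Proof.* Given $\mathcal F_t$, the continuations are independent, and their laws depend only on the current states. Each round of permutations therefore preserves the law.

After splicing, the transitions entering and leaving each state are matched uniformly, and independently across steps. So the predecessor of a transition leaving $s$ is uniform among the transitions entering $s$. By induction, the expected product of ratios before that transition is $\hat w_t(s)$. This proves the representation, and with it the first part of (4).

Splicing leaves $n_t(s)$ unchanged. Given which trajectories visit $s$, their products $\rho_{i,0:t-1}$ are i.i.d. with mean $w_t(s)$ and are at most $\bar\rho^t$. Conditional Jensen gives the second part. ∎

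**Lemma 2.** *Under the conditions of Proposition 1, replacing one trajectory changes each of the vectors $(W_{it})_i$, $(\Delta_{it})_i$ and $(\hat s_t^2(S_{it}))_i$ by at most $C$ in $\ell^1$. All their entries are bounded by $C$.*

*Proof.* Boundedness follows from $0\le W_{it}\le\bar\rho^t$ and $|G_{it}|\le C$. Averaging within groups is an $\ell^1$ contraction. Adding or removing one bounded value in a group of size $n$ changes its mean and sample variance by at most $C/n$. Hence the change in $(W_{it})_i$ is at most $\bar\rho$ times the change in $(W_{i,t-1})_i$, plus $C$. The claims follow by induction. ∎

For the next lemma, fix $t\ge1$ and $\Lambda\geq1$. Call $s\in\mathcal S_t$ *rare* if $\lambda(s)\le\Lambda$, and *frequent* otherwise. For a rare state, abbreviate $\lambda=\lambda(s)$, $w=w_t(s)$ and $n=n_t(s)$, and set

$$
I_i=\mathbf 1\{S_{it}=s\},\qquad p_i=P_{t-1}(s\mid S_{i,t-1},A_{i,t-1}),
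$$
$$
X=\sum_ip_i,\qquad Y=\sum_ip_iW_{i,t-1}\rho_{i,t-1},\qquad \Omega=\Big(\sum_ip_i^2\Big)^{1/2},\qquad D=|X-\lambda|+|Y-\lambda w| .
$$

Here the weights use the true $\pi_b$, and $\lambda$, $w$ and $p_i$ always refer to the center $\mathcal M$. Write $\langle F\rangle=N^{-1}\sum_{s\text{ rare}}\mathbb EF(s)$.

**Lemma 3.** *Let Assumption 1 hold, and let the data come from $\mathcal M'\in\mathcal B_\delta$ with $0\le\delta\le1$. For $c>0$ and $k\ge1$, put $\Pi=(n+X)e^{c(n+X)}$. There is $K=K(T,\bar\rho,\Lambda,c,k)$ such that, with $\omega=\omega_N(\Lambda)$,*
$$
\langle\Pi\rangle\le K,\qquad \langle\Omega^2\rangle\le K\omega,\qquad \langle D^2\rangle\le K(\omega+\delta^2),
$$
$$
\langle\Pi\,\Omega^k\rangle\le K\sqrt\omega,\qquad \langle\Pi D^k\rangle\le K(\sqrt\omega+\delta).
$$

*Proof.* The variable $n+X$ is a sum of $N$ i.i.d. terms in $[0,2]$, and its mean $\mu$ is at most $C\lambda$. Therefore
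$$
\mathbb E\Pi\le e^{2c}\mu\exp(e^{2c}\mu)\le K\lambda .
$$
Summing over $s$ gives the first bound.

Trajectory laws under $\mathcal M'$ and $\mathcal M$ differ by a factor $e^{O(\delta)}$. This gives $\langle\Omega^2\rangle\le C\omega$. Together with Lemma 1, it also gives
$$
|\mathbb EX-\lambda|+|\mathbb EY-\lambda w|\le C\lambda\delta,\qquad \operatorname{Var}X+\operatorname{Var}Y\le C\,\mathbb E\Omega^2 .
$$
Since $N^{-1}\sum_{s\text{ rare}}\lambda(s)^2\le\Lambda$, the bound on $\langle D^2\rangle$ follows. The last two bounds follow from Cauchy–Schwarz and $\Omega+D\le K(1+X)$. ∎

We also need a martingale representation. By (2),
$$
\sum_iW_{it}\rho_{it}v_{t+1}(S_{i,t+1})=\sum_iW_{i,t+1}v_{t+1}(S_{i,t+1})
$$
when $\hat\pi_b=\pi_b$. Telescoping gives

$$
\hat V-V=\frac1N\sum_i\{v_0(S_{i0})-V\}+\frac1N\sum_{t=0}^T\sum_iW_{it}\xi_{it},\qquad \xi_{it}=g_{it}+\rho_{it}v_{t+1}(S_{i,t+1})-v_t(S_{it}).\tag{5}
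$$

Given $\mathcal F_t$, the $\xi_{it}$ are independent, bounded and centered. If $\hat q=q$, then $\xi_{it}=\rho_{it}\varepsilon_{it}$.

**Lemma 4.** *Under Assumptions 1 and 2, $N\operatorname{Var}\hat V^*-\sigma_N^2\to0$. Moreover, let $\hat V^{*\prime}$ be the oracle pooled estimator for $\mathcal M'$. For $\delta\le1$,*
$$
\limsup_{N\to\infty}\ \sup_{\mathcal M'\in\mathcal B_\delta}\big|N\operatorname{Var}_{\mathcal M'}\hat V^{*\prime}-\sigma_N^2\big|\le C\delta .
$$

*Proof.* Put $\tilde m_0=1$ and $\tilde m_t(s)=\mathbb E[n_t(s)\hat w_t(s)^2]/\lambda(s)$. By (5),
$$
N\operatorname{Var}\hat V^*=\operatorname{Var}v_0(S_0)+\sum_t\mathbb E[\tilde m_t(S_t)f_t(S_t)].
$$
It suffices to show that $\mathbb E|\tilde m_t-m_t|(S_t)\to0$.

Fix $\Lambda$. At a frequent state, (4) and $\kappa(\lambda)\le1/\lambda$ show that $\tilde m_t$ and $m_t$ are both within $C/\Lambda$ of $w_t^2$.

At a rare state, put $u_i=W_{i,t-1}\rho_{i,t-1}$. Condition on $\mathcal F_{t-1}$ and the actions at step $t-1$. The $I_i$ are then independent Bernoulli$(p_i)$ variables. The conditional mean of $n\hat w_t(s)^2$ is
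$$
\sum_ip_iu_i^2\,\mathbb E\frac1{1+n^{(i)}}+\sum_{i\ne j}p_ip_ju_iu_j\,\mathbb E\frac1{2+n^{(ij)}},
$$
where the expectations are conditional and the superscripts omit terms from $n=\sum I_i$.

For a Poisson$(\lambda)$ count, the two expectations equal $\kappa(\lambda)$ and $(1-\kappa(\lambda))/\lambda\le1/2$. Each actual count is within total variation distance $(2+X)\Omega+D$ of that law. So the last display equals
$$
\kappa(\lambda)\sum_ip_iu_i^2+\frac{1-\kappa(\lambda)}\lambda Y^2+O\big(\Omega^2+X(1+X)^2(\Omega+D)\big).
$$
Now $\mathbb EY^2=\lambda^2w^2+O(\mathbb ED^2)$, and
$$
\mathbb E\sum_ip_iu_i^2=\lambda\,\mathbb E[\tilde m_{t-1}(S_{t-1})\rho_{t-1}^2\mid S_t=s].
$$
Comparing with (1) and applying Lemma 3 with $\delta=0$, we obtain
$$
\mathbb E|\tilde m_t-m_t|(S_t)\le\bar\rho^2\,\mathbb E|\tilde m_{t-1}-m_{t-1}|(S_{t-1})+C/\Lambda+o(1).
$$
Since $\Lambda$ is arbitrary, induction proves the first claim.

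Every sequence $\mathcal M'_N\in\mathcal B_1$ satisfies Assumptions 1 and 2. The first claim therefore holds uniformly over $\mathcal B_1$, with the bound $\sigma_N^2(\mathcal M')$ of each model.

Between $\mathcal M$ and $\mathcal M'\in\mathcal B_\delta$, all marginal and conditional trajectory laws differ by factors $e^{O(\delta)}$. Also $|\lambda\kappa'(\lambda)|\le1$. Hence $q_t,v_t,w_t,f_t$ and $m_t$ change by at most $C\delta$, and so does $\sigma_N^2$. ∎

## C Proof of Proposition 1

Unbiasedness follows from (5). For the variance, define
$$
\hat V^{(t)}=\frac1N\sum_i\Big(\sum_{j<t}W_{ij}g_{ij}+W_{it}G_{it}\Big).
$$
Then $\hat V^{(0)}$ is the average DML score, $\hat V^{(T)}=\hat V$, and
$$
\hat V^{(t-1)}-\hat V^{(t)}=\frac1N\sum_i\Delta_{it}G_{it}.
$$

Given $\mathcal F_t$, the $G_{it}$ are independent with laws determined by $S_{it}$. Within each state, the $\Delta_{it}$ sum to zero and $W_{it}$ is constant. The difference above therefore has conditional mean zero and zero conditional covariance with $\hat V^{(t)}$. Summing the variances over $t$ proves (a).

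If $\Delta_{it}\ne0$, then $n_t(S_{it})\ge2$, and $\hat s_t^2(S_{it})$ is unbiased for $\operatorname{Var}(G_{it}\mid S_{it})$ given $\mathcal F_t$. Thus $\hat\sigma^2$ is unbiased. By Lemma 2, replacing one trajectory changes it by at most $C/N$. Efron–Stein proves (b).

Order the terms of (5) first by $t$ and then by $i$. This writes $\sqrt N(\hat V-V)$ as a martingale with increments at most $C/\sqrt N$. The sum of its conditional variances is
$$
\operatorname{Var}v_0(S_0)+\frac1N\sum_{t,i}W_{it}^2\operatorname{Var}(\xi_{it}\mid S_{it}).
$$
This has mean $N\operatorname{Var}\hat V$, and its variance is at most $C/N$ by Lemma 2 and Efron–Stein. The martingale central limit theorem and (b) prove (c). ∎

## D Proof of Proposition 2

The first claim is in Lemma 4. Apply Lemma 1 to $\hat\eta$ and to $\eta$, using the same splicing. Conditionally on the training data, Jensen's inequality gives

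$$
N\,\mathbb E(\hat V-\hat V^*)^2\le\mathbb E\big[(\psi(H;\hat\eta)-\psi(H;\eta))^2\big]+N\big(\mathbb E\psi(H;\hat\eta)-V\big)^2.\tag{6}
$$

By (3), $\sqrt N(\hat V-\hat V^*)=o_p(1)$. The result follows from Lemma 4 and Proposition 1 with $\hat q=q$. ∎

## E Proof of Proposition 3

Let $\hat V^\circ$ be the pooled estimator that uses $\pi_b$ and the value functions of the center $\mathcal M$. It is unbiased under every $\mathcal M'\in\mathcal B_\delta$. By (6), it is within $C\delta/\sqrt N$ of $\hat V^{*\prime}$ in $L^2$. Lemma 4 then gives the upper bound in (a).

For the lower bounds, fix $\zeta\in(0,1)$ and put $\Theta=\zeta^{-1/2}$. We construct mixtures of MDPs, indexed by $\theta\in[-\Theta,\Theta]$, whose score is close to $\sqrt N(\hat V^\circ-\mathbb E\hat V^\circ)$. All estimates below are uniform in $\theta$. The symbols $\lambda,w_t,v_t,\varepsilon_t$ and $P_t$ refer to the center.

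### E.1 The Prior

For each $j=1,\dots,T$, the construction uses a threshold $\Lambda_j\ge1$ defining the rare states of $\mathcal S_j$, a polynomial $Q_j$ of degree $J_j$, and a spacing $b_j>0$. These are chosen in E.3 and do not depend on $N$.

For a smooth function $F(\alpha,\beta)$, define
$$
\mathcal D_jF=\Big[Q_j\big(1+(1+\alpha)\partial_\alpha\big)\,\partial_\beta F\Big](0,0).
$$
This is a linear combination of the derivatives $\partial_\alpha^l\partial_\beta F(0,0)$ with $l\le J_j$.

Replace each derivative by its forward difference quotient with spacing $b_j$. This gives coefficients $c_j(x)$ on the grid $\Gamma_j=\{0,b_j,\dots,J_jb_j\}\times\{0,b_j\}$ such that

$$
\Big|\sum_{x\in\Gamma_j}c_j(x)F(x)-\mathcal D_jF\Big|\le K(Q_j)\,b_j\,\|F\|_{C^{J_j+2}} .\tag{7}
$$

The norm is taken over the rectangle spanned by $\Gamma_j$. The bound holds because each difference quotient is an average of the corresponding derivative over that rectangle.

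Independently for each rare $s\in\mathcal S_j$, draw $x_s=(\alpha_s,\beta_s)$ uniformly from $\Gamma_j$, and set
$$
h_j(s)=|\Gamma_j|\,c_j(x_s)\exp\{\lambda(s)(\alpha_s+w_j(s)\beta_s)\}.
$$
At initial and frequent states, set $x_s=(0,0)$ and $h_j=w_j$. At the terminal state, set $x_s=(0,0)$. Then $|h_j|\le L_j$ for a constant $L_j\ge1$ that depends only on $T,\bar\rho,\Lambda_j,Q_j,b_j$, with $L_0=1$.

Given $x=(x_s)$ and $\theta$, define $\mathcal M^{x,\theta}$ by $d_0^{\theta}(s)\propto d_0(s)e^{\theta v_0(s)/\sqrt N}$ and

$$
P_t^{x,\theta}(dr,s'\mid s,a)\propto P_t(dr,s'\mid s,a)\,(1+\alpha_{s'}+\beta_{s'}u)\,\exp\Big\{\frac{\theta u\,(r+v_{t+1}(s'))}{\sqrt N}\Big\},\qquad u=h_t(s)\rho(s,a).\tag{8}
$$

If the reward and the next state are conditionally independent under $\mathcal M$, as in [10], they remain so.

Introduce one more number $b_{T+1}>0$, let $J_{T+1}=0$, and put
$$
\tau_t=4b_{t+1}(J_{t+1}+\bar\rho L_t)\quad(0\le t\le T),\qquad \tau=\max_t\tau_t .
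$$
We require $\tau\le\delta/(4T+4)$. For large $N$, the density of $P_t^{x,\theta}$ with respect to $P_t$ then lies in $[1-\tau_t,1+\tau_t]$. Consequently $\mathcal M^{x,\theta}\in\mathcal B_{2\tau}\subset\mathcal B_\delta$, and each state has at most $2\lambda(s)$ expected visits.

From now on, expectations are over both $x$ and the data, at a given $\theta$.

### E.2 Posterior Means

Fix $t\in\{0,\dots,T\}$. Write
$$
P_t^{x,\theta}=(1-\sqrt{\tau_t})P_t+\sqrt{\tau_t}\,\tilde P_t .
$$
The kernel $\tilde P_t$ has density in $[1-\sqrt{\tau_t},1+\sqrt{\tau_t}]$ with respect to $P_t$. We may generate the outcomes at step $t$ using independent Bernoulli$(\sqrt{\tau_t})$ coins $B_i$. We draw from $P_t$ when $B_i=0$ and from $\tilde P_t$ when $B_i=1$. The joint law of $x$ and the data is unchanged.

Let $\mathcal G$ be generated by the data, these coins, and the $x_s$ at steps after $t$. For $j\le t$ and visited $s\in\mathcal S_j$, define
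$$
e_j(s)=\mathbb E[h_j(s)\mid\mathcal G]-\hat w_j(s),\qquad \|e_j\|_k^k=\mathbb E\,\frac1N\sum_i|e_j(S_{ij})|^k,
$$
with $\hat w_0=1$. Note that $e_0=0$. We derive a recursion for $e_j$.

Fix $1\le j\le t$ and a rare $s\in\mathcal S_j$. Use the notation of Lemma 3 at step $j$, and put $u_i=h_{j-1}(S_{i,j-1})\rho_{i,j-1}$. Constants $K_j\ge1$ depend only on $T,\bar\rho,\Lambda_j,Q_j$. Constants $K_j'$ may also depend on $L_{j-1}$. We write $\mathcal E$ for any quantity of the form $K_je^{K_j(n+X)}$.

Condition on the data, the coins, and all hidden variables except $x_s$. By (8), the conditional probability of $x_s=(\alpha,\beta)$ is proportional to $\ell(\alpha,\beta)\,\ell_{\rm out}(\alpha,\beta)$, where
$$
\ell(\alpha,\beta)=\prod_{i=1}^N\frac{(1+\alpha+\beta u_i)^{I_i}}{1+\tilde p_i(\alpha+\beta u_i)} .
$$
Here $\tilde p_i$ is the probability of moving from $(S_{i,j-1},A_{i,j-1})$ to $s$ under (8) with $x_s=(0,0)$. Thus $|\tilde p_i-p_i|\le\tau_{j-1}p_i$.

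The factor $\ell_{\rm out}$ is the likelihood ratio of the $n$ transitions leaving $s$. It lies between $(1-\sqrt{\tau_j})^n$ and $(1+\sqrt{\tau_j})^n$. Omitting it changes the conditional mean of $h_j(s)$ by at most $\mathcal EL_j\sqrt{\tau_j}$. After this omission, the conditional mean is

$$
\frac{\sum_{(\alpha,\beta)\in\Gamma_j}c_j(\alpha,\beta)\,e^{\lambda(\alpha+w\beta)}\ell(\alpha,\beta)}{|\Gamma_j|^{-1}\sum_{(\alpha,\beta)\in\Gamma_j}\ell(\alpha,\beta)} .\tag{9}
$$

Compare $\ell$ with
$$
\ell_0(\alpha,\beta)=\prod_i(1+\alpha+\beta u_i)^{I_i}\,\exp\Big\{-\sum_ip_i(\alpha+\beta u_i)\Big\}.
$$
Consider the complex polydisc $|\alpha|\le1/4$, $|\beta|\le1/(4\bar\rho L_{j-1})$, on which $|\alpha+\beta u_i|\le1/2$. Both functions are analytic there and bounded by $e^{n+2X}$. Since $|\log(1+y)-y|\le|y|^2$ for $|y|\le1/2$, and $\Omega^2\le X\Omega$, we also have
$$
|\ell-\ell_0|\le\mathcal E(\tau_{j-1}+\Omega).
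$$

The grid lies in the concentric polydisc with one quarter of these radii. Cauchy's estimates, (7) and $\tau_{j-1}\le K_j'b_j$ therefore show that the numerator of (9) equals
$$
\mathcal D_j\big(e^{\lambda(\alpha+w\beta)}\ell_0\big)+O\big(K_j'\mathcal E(b_j+\Omega)\big),
$$
and is at most $K_j'\mathcal E$ in absolute value. The denominator lies between $e^{-C\tau_{j-1}(n+X)}$ and $e^{C\tau_{j-1}(n+X)}$. Replacing it by one costs at most $K_j'\mathcal Eb_j$.

To evaluate the main term, define
$$
\tilde Q(l)=\Big[Q_j\big(1+(1+\alpha)\partial_\alpha\big)\big\{e^{(\lambda-X)\alpha}(1+\alpha)^{l-1}\big\}\Big]_{\alpha=0}.
$$
This is a polynomial in $l$ and $X-\lambda$, and it equals $Q_j(l)$ when $X=\lambda$. Hence
$$
|\tilde Q(n)|+|\tilde Q(n+1)|\le\mathcal E,\qquad |\tilde Q(n)-Q_j(n)|\le\mathcal ED .
$$
Differentiating in $\beta$ gives
$$
\mathcal D_j\big(e^{\lambda(\alpha+w\beta)}\ell_0\big)=\tilde Q(n)\sum_iI_iu_i-\tilde Q(n+1)\Big(\sum_ip_iu_i-\lambda w\Big).
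$$

This expression is affine in the $u_i$. Its coefficients, and all the error bounds above, depend only on the data. We may therefore take its conditional expectation given $\mathcal G$, using
$$
\mathbb E[u_i\mid\mathcal G]=\rho_{i,j-1}\{W_{i,j-1}+e_{j-1}(S_{i,j-1})\}.
$$
By (2), $\sum_iI_i\rho_{i,j-1}W_{i,j-1}=n\hat w_j(s)$. For visited rare $s$, we conclude that

$$
|e_j(s)|\le\mathcal E\sum_i(I_i+p_i)\,|e_{j-1}(S_{i,j-1})|+C\,|nQ_j(n)-1|+\mathcal E\big\{D+K_j'(b_j+\Omega)+L_j\sqrt{\tau_j}\big\}.\tag{10}
$$

### E.3 Choice of the Parameters

Let $k_j=2^{T-j+2}$, so that $k_{j-1}=2k_j$. We take the norm of (10) with $k=k_j$.

For the first term, use Jensen's inequality with weights $I_i+p_i$, followed by Cauchy–Schwarz. Its $k$th power has weighted mean at most
$$
\Big\langle\mathcal E\sum_i(I_i+p_i)|e_{j-1}(S_{i,j-1})|^k\Big\rangle
\le\big\langle(n+X)\mathcal E^2\big\rangle^{1/2}\Big\langle\sum_i(I_i+p_i)|e_{j-1}(S_{i,j-1})|^{2k}\Big\rangle^{1/2}
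\le K_j\|e_{j-1}\|_{2k}^k .
$$
The last step uses Lemma 3 and the fact that $I_i+p_i$ sums to at most 2 over $s$.

For the second term, use $\mathbb P(n=l)\le(2\lambda)^l/l!$. For the third, apply Lemma 3 conditionally on $x$, with $2\tau$ in place of $\delta$. The contribution of $\Omega$ vanishes as $N\to\infty$, by Assumption 2.

At frequent states, $e_j=w_j-\hat w_j$ is bounded by $C$. There are at most $N/\Lambda_j$ such states, and the ratio $w_j$ of $\mathcal M^{x,\theta}$ is within $C\tau$ of that of the center. By (4), these states contribute at most $C(1/\Lambda_j+\tau^2)$ to $\|e_j\|_k^k$.

Combining the bounds gives

$$
\|e_j\|_{k_j}\le K_j\|e_{j-1}\|_{k_{j-1}}+a_j+K_j\tau^{1/k_j}+K_j'b_j+K_jL_j\sqrt{\tau_j}+o(1),\tag{11}
$$
where
$$
a_j=C\Lambda_j^{-1/k_j}+C\Big(\sum_{l\ge1}\frac{(2\Lambda_j)^{l-1}}{(l-1)!}\,|lQ_j(l)-1|^{k_j}\Big)^{1/k_j}.
$$

The number $a_j$ can be made arbitrarily small. First take $\Lambda_j$ large. Then approximate $1/l$ by a polynomial in $L^{k_j}$ of the measure with masses $l^{k_j}(2\Lambda_j)^{l-1}/(l-1)!$. Polynomials are dense in this space. Indeed, a continuous functional that annihilates them defines a signed measure with an entire Laplace transform and zero moments, and so it vanishes.

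We now fix the parameters in two passes.

1. For $j=T,T-1,\dots,1$, choose $(\Lambda_j,Q_j)$ so that $a_jK_{j+1}\cdots K_T\le\zeta$. Put $K_*=\prod_{j=1}^TK_j\Lambda_j$.

2. Choose $b_1,b_2,\dots,b_{T+1}$, in this order, so small that $\tau\le\delta/(4T+4)$ and
$$
K_*K_j'b_j\le\zeta\quad(1\le j\le T),\qquad K_*L_j\tau_j^{1/k_0}\le\zeta\quad(0\le j\le T).\tag{12}
$$

The second pass is possible because $L_j$ and $K_{j+1}'$ are determined before $b_{j+1}$ is chosen, and $\tau_j$ is proportional to $b_{j+1}$. The constants do not depend on $t$, so one choice serves every $t$. Iterating (11) from $e_0=0$ gives, for all large $N$,

$$
\|e_t\|_2\le C\zeta .\tag{13}
$$

### E.4 The Score of the Mixture

Let $\bar V(\theta)=\mathbb E_xV(\mathcal M^{x,\theta})$. Changing $x_s$ at a rare $s\in\mathcal S_j$ has two effects. It changes each kernel at step $j-1$ by at most $C\tau P_{j-1}(s\mid\cdot)$ in total variation. It also changes the kernels out of $s$ by at most $C\tau$. The value therefore changes by at most $C\tau d_j(s)$. By Efron–Stein and (12),

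$$
N\,\mathbb E\big(V(\mathcal M^{x,\theta})-\bar V(\theta)\big)^2\le C\tau^2\sum_{j=1}^T\Lambda_j\le C\zeta^2 .\tag{14}
$$

Let $\hat V^{*\prime}$ and $\varepsilon_{it}'$ be the oracle estimator and the residuals of $\mathcal M^{x,\theta}$. Define
$$
Z=\sqrt N\{\hat V^\circ-\bar V(\theta)\},\qquad Z'=\sqrt N\{\hat V^{*\prime}-V(\mathcal M^{x,\theta})\}.
$$
For a given $\theta$, the variable $Z$ depends only on the data. Write $\|\cdot\|$ for the $L^2$ norm. By (6), (14) and Lemma 4, for large $N$,

$$
\|Z-Z'\|\le C\zeta,\qquad \big|\|Z\|^2-\sigma_N^2\big|\le C\zeta .\tag{15}
$$

By (5), $Z'=Z'_{\rm in}+\sum_tZ_t'$. Here $Z'_{\rm in}$ is the initial-state term and $Z_t'=N^{-1/2}\sum_iW_{it}\rho_{it}\varepsilon_{it}'$.

Given $x$, the score for $\theta$ is $U=U_{\rm in}+\sum_tU_t$, where
$$
U_{\rm in}=\frac1{\sqrt N}\sum_i\{v_0(S_{i0})-\mathbb Ev_0(S_{i0})\},\qquad U_t=\frac1{\sqrt N}\sum_ih_t(S_{it})\rho_{it}\varepsilon_{it}^\circ ,
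$$
and $\varepsilon_{it}^\circ=\varepsilon_{it}-\mathbb E[\varepsilon_{it}\mid x,S_{it},A_{it}]$. The score of the mixture over $x$ is $\bar U=\mathbb E[U\mid\text{data}]$. Since the value functions differ by at most $C\tau$, we have $\|U_{\rm in}-Z_{\rm in}'\|\le C\tau$.

Fix $t$, and use the coins and the field $\mathcal G$ of E.2. Set
$$
U_t^{(1)}=\frac1{\sqrt N}\sum_ih_t(S_{it})\rho_{it}(1-B_i)\varepsilon_{it},\qquad
U_t^{(2)}=\frac1{\sqrt N}\sum_iW_{it}\rho_{it}(1-B_i)\varepsilon_{it}.
$$
Given $x$, $\mathcal F_t$ and the actions at step $t$, the triples $(\varepsilon_{it}^\circ,\varepsilon_{it}',(1-B_i)\varepsilon_{it})$ are independent and centered. Moreover, $|\varepsilon_{it}^\circ-\varepsilon_{it}|\le C\tau_t$ and $|\varepsilon_{it}'-\varepsilon_{it}|\le C\tau$. Therefore, by (12),
$$
\|U_t-U_t^{(1)}\|\le CL_t\tau_t^{1/4}\le C\zeta,\qquad \|U_t^{(2)}-Z_t'\|\le C\tau^{1/4}\le C\zeta .
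$$

It remains to bound
$$
\mathbb E[U_t^{(1)}-U_t^{(2)}\mid\mathcal G]=\frac1{\sqrt N}\sum_ie_t(S_{it})\rho_{it}(1-B_i)\varepsilon_{it}.
$$
The hidden variables at steps up to $t$ do not enter the likelihood factors of later steps. Nor do they enter the factors at step $t$ with $B_i=0$. Hence $e_t$ is determined by $x$, $\mathcal F_t$, the actions and coins at step $t$, and the outcomes at step $t$ with $B_i=1$. Given these variables, the $(1-B_i)\varepsilon_{it}$ are independent and centered. The norm of the last display is thus at most $C\|e_t\|_2\le C\zeta$, by (13).

Summing over $t$, conditioning on the data and using (15), we obtain

$$
\|\bar U-Z\|\le C\zeta .\tag{16}
$$

The Fisher information of the mixture is $\mathcal I(\theta)=\|\bar U\|^2$. Since $\mathbb E\hat V^\circ=\bar V(\theta)$, differentiation gives $\sqrt N\,d\bar V/d\theta=\mathbb E[Z\bar U]$. Now (15), (16) and $\sigma_N\le C$ yield

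$$
\mathcal I(\theta)\le\sigma_N^2+C\zeta,\qquad \sqrt N\,\frac{d\bar V}{d\theta}\ge\sigma_N^2-C\zeta .\tag{17}
$$

### E.5 The Two Lower Bounds

*Part (a).* Give $\theta$ the density proportional to $\cos^2(\pi\theta/2\Theta)$ on $[-\Theta,\Theta]$. Its Fisher information is $\pi^2/\Theta^2\le10\zeta$. The mixture is a finite average of smooth exponential families with bounded statistics, so the van Trees inequality [2] applies. For every estimator, with expectations now also over $\theta$, it gives
$$
\mathbb E\big(\tilde V-\bar V(\theta)\big)^2\ge\frac{(\mathbb E\,d\bar V/d\theta)^2}{\mathbb E\,\mathcal I(\theta)+10\zeta}.
$$
All the models $\mathcal M^{x,\theta}$ lie in $\mathcal B_\delta$. By (14) and (17), for large $N$,
$$
\sqrt{N\mathcal R_N(\delta)}\ge\frac{(\sigma_N^2-C\zeta)_+}{\sqrt{\sigma_N^2+C\zeta}}-C\zeta\ge\sigma_N-C\sqrt\zeta .
$$
Since $\zeta$ is arbitrary, (a) follows.

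*Part (b).* Fix $\gamma>0$ with $\nu+\gamma<1/2$, and put $\theta_1=(2z+3\gamma)/\sigma_N$. For small $\zeta$ and large $N$, we have $\theta_1\le\Theta$, and (17) gives
$$
\sqrt N\{\bar V(\theta_1)-\bar V(0)\}\ge(2z+2\gamma)\sigma_N .
$$
Let $E$ be the event $\sqrt N\{\tilde V-\bar V(0)\}>(z+\gamma)\sigma_N$, and let $p(\theta)$ be its probability under the mixture. The hypothesis, (14) and Chebyshev's inequality give
$$
p(0)\le\nu+\gamma,\qquad p(\theta_1)\ge1-\nu-\gamma .
$$

Proposition 1 applies along every sequence of models $\mathcal M^{x,\theta}$, and the second moments of $Z'$ are bounded. With Lemma 4 and (15), this shows that $Z$ is within $C\sqrt\zeta$ of $N(0,\sigma_N^2)$ in Wasserstein-1 distance for large $N$.

A standard normal variable has integral at most $\Phi'(\Phi^{-1}(p))$ over any event of probability $p$. By (16),
$$
p'(\theta)=\mathbb E[\mathbf 1_E\bar U]\le\sigma_N\,\Phi'\big(\Phi^{-1}(p(\theta))\big)+C\sqrt\zeta .
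$$
While $p(\theta)\in[\nu,1-\nu]$, the derivative of $\Phi^{-1}(p(\theta))$ is therefore at most $\sigma_N+C_\nu\sqrt\zeta$, where $C_\nu$ also depends on $\nu$. It follows that
$$
2\Phi^{-1}(1-\nu-\gamma)\le\theta_1\big(\sigma_N+C_\nu\sqrt\zeta\big).
$$
Letting $\zeta\to0$ and then $\gamma\to0$ proves (b). ∎

## F Proof of Corollary 1

Write $\mathbb E_s$ and $\operatorname{Var}_s$ for moments given $S_t=s$, and put $\kappa=\kappa(\lambda(s))$. Let $\bar m_t(s)=\mathbb E_s[\rho_{0:t-1}^2]$. Functions with index $t-1$ are evaluated at $S_{t-1}$.

The Markov property gives $w_t(s)=\mathbb E_s[w_{t-1}\rho_{t-1}]$ and $\bar m_t(s)=\mathbb E_s[\bar m_{t-1}\rho_{t-1}^2]$. Define
$$
y_t(s)=\mathbb E_s[m_{t-1}\rho_{t-1}^2]-w_t(s)^2 .
$$
Then (1) implies
$$
m_t-w_t^2=\kappa\,y_t,\qquad \bar m_t-m_t=(1-\kappa)\,y_t+\mathbb E_s\big[(\bar m_{t-1}-m_{t-1})\rho_{t-1}^2\big].
$$
By induction, $w_t^2\le m_t\le\bar m_t$ and $\operatorname{Var}_s(w_{t-1}\rho_{t-1})\le y_t\le C$. Multiply the two identities by $f_t$, take expectations and sum over $t$. This gives all the stated bounds. ∎
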